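# RECURRENT NEURAL NETWORKS AND POLYNOMIAL AUTOMATA

Claude

*Autonomous unpublished manuscript*

This article asks which automata, finite or infinite, a recurrent network can simulate at one input letter per step. The networks compute exactly and answer through the sign of a linear readout, with no margin required. We prove that *any* activation function that is smooth and not a polynomial on some interval yields networks with rational weights that simulate, with no slowdown, every multitape Turing machine, every ReLU or saturated-linear network with rational weights, and every polynomial automaton with rational coefficients. The languages available to all of these neurons are exactly those of such polynomial automata. The simulation cannot be reversed, even by piecewise linear networks with real weights. Under these conventions, the standard sigmoid is therefore a strictly stronger neuron than the ReLU.

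*Key words:* recurrent neural networks, activation functions, real-time simulation, polynomial automata.

## 1. INTRODUCTION

A recurrent network is normally run at the pace of its input: it receives a letter, updates every neuron once, and answers. With $N$ neurons and activation function $\varrho$, applied coordinatewise, the equations are

$$x(t)=\varrho\big(Ax(t-1)+Bu_t+c\big),\qquad y(t)=\mathcal H\Big(\omega_0+\sum_{j=1}^N\omega_jx_j(t)\Big). \tag{1}$$

Here $u_t$ is the $t$th letter, coded as a unit vector, and $\mathcal H(s)$ is $1$ for $s>0$ and $0$ otherwise. The output $y(t)$ is not fed back. The network is *rational* if its weights and its initial state are rational.

Siegelmann (1996) showed that finite automata can be simulated at this pace with any activation function that has two different limits at $\pm\infty$. No more holds for that whole class, since it contains the threshold neuron. The neurons in actual use, however, are mostly piecewise linear or smooth, and their networks have infinitely many states. We ask how much further the freedom to choose the neuron extends for them.

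### 1.1. Automata

We use three kinds of infinite automata as yardsticks. A *stack machine* has a finite control and several stacks, and makes a bounded number of moves per letter. Multitape Turing machines are of this kind. A *max-linear automaton* has finitely many real registers, updated by rational affine operations and maxima. Rational ReLU and saturated-linear networks are of this kind. A *polynomial automaton* updates its registers by polynomials with rational coefficients.

The first two kinds make sharp decisions at every step. A max-linear automaton takes the larger of two numbers at once, however close they are. Polynomial automata and smooth networks have no such operation.

### 1.2. Neural Networks and Polynomial Automata

Our only assumption on the activation function is the following:

$$\textit{On some open interval, } \varrho \textit{ is infinitely differentiable and is not a polynomial.} \tag{$\star$}$$

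It holds for the logistic function, tanh, arctan, softsign, softplus and GELU. We show that rational networks of any such neurons simulate all three kinds of automata step for step (Theorem 1). Polynomial automata describe exactly what these neurons can all do (Theorem 2). In particular, a polynomial recurrence with no branching can replace any rational ReLU network.

Piecewise linear networks cannot in turn simulate the smooth ones (Theorem 3). The difference shows even in the number of neurons needed for finite automata (Corollary 1).

Two restrictions should be kept in mind. First, the readouts that we construct decay doubly exponentially with time, so the results concern exact arithmetic, and we claim nothing about outputs with a fixed margin. Second, the piecewise linear networks that we simulate are continuous and rational. Theorem 3, on the other hand, also covers jumps and real weights.

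## 2. PREVIOUS EFFORT

Siegelmann and Sontag (1995) simulated Turing machines in linear time with saturated-linear neurons, and we borrow their coding of stacks. Kilian and Siegelmann (1996) obtained universality for the standard sigmoid with an exponential slowdown. Korsky and Berwick (2019) kept a stack in a gated network by shrinking its signals into the nearly linear range of tanh, using infinite weights and a nonlinear readout. We know of no earlier real-time simulation of Turing machines, or of general rational ReLU networks, by sigmoidal networks of the form (1). Some idealization is unavoidable, since bounded networks that tolerate state noise accept only regular languages (Casey 1996, Maass and Orponen 1998).

Acceptance by a threshold on the state is the convention of the dynamical recognizers of Pollack (1991) and Moore (1998). Moore separated linear recognizers from polynomial ones and from piecewise linear ones, which may be discontinuous. Theorems 2 and 3 compare the latter two kinds with each other. Bournez (2026) relates networks and polynomial systems at the level of primitive recursion.

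Several of our tools are known. Finite differences of an activation function produce monomials, as in approximation theory (Leshno *et al.* 1993). Sums become maxima on a logarithmic scale; this is Maslov dequantization, or ultradiscretization (Tokihiro *et al.* 1996, Litvinov 2007). Zhang *et al.* (2018) described ReLU networks in the corresponding tropical terms. Preparing a fresh copy of a structure in the background is the global rebuilding of Overmars (1983). Our lower bound adds up information over many time scales, in the spirit of Albanese *et al.* (1996) and Pătraşcu and Demaine (2006).

## 3. SIMULATION

Fix an alphabet $U=\{e_1,\ldots,e_m\}$ of unit vectors. An *automaton* has a state set, an initial state $z(0)$, next-state maps $f_u$ for $u\in U$, and an output map with values in $\{0,1\}$. Its *language* is the set of words after which the output is $1$.

One automaton *simulates* another if their languages agree. The two then give the same output at every step of every input. Unlike Siegelmann (1996), we fix the initial state and compare only outputs. Several output lines can be handled by placing networks side by side.

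All norms are maximum norms, and logarithms are to base $2$.

A function is *max-linear* if it is built from rational affine functions by rational linear combinations and maxima. This class is closed under composition. Each member is a difference of two maxima of rational affine functions, by induction and the identity
$$\max(a-b,\,c-d)=\max(a+d,\,c+b)-(b+d).$$

Max-linear maps can be *glued*. Let $K_1,\ldots,K_r$ be disjoint compact boxes with rational corners, and let $F_1,\ldots,F_r$ be max-linear. For a large integer $b$, the coordinatewise formula

$$\sum_j\max\big(-\varphi_j,\min(\varphi_j,F_j)\big),\qquad \varphi_j=\max\big(0,\;b-b^2\operatorname{dist}(\cdot,K_j)\big), \tag{2}$$

defines a max-linear map that equals $F_j$ on $K_j$ for each $j$.

A *max-linear automaton* has states in $\mathbb R^d$, a rational initial state, max-linear maps $f_u$, and output $\mathcal H(h(z))$ with $h$ max-linear. A *polynomial automaton* is defined in the same way, using polynomials with rational coefficients. By storing $h(z)$ in an extra register, we may assume in both cases that the output is $\mathcal H(z_1)$.

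We write MAX and POLY for the two classes of languages, and $\mathrm{NET}(\varrho)$ for the languages of rational $\varrho$-networks. Clearly $\mathrm{NET}(\mathrm{ReLU})\subseteq\mathrm{MAX}$.

A *stack machine* has a finite set $Q$ of control states and finitely many stacks over a finite alphabet. Each stack initially holds only a bottom marker, which is never removed. The machine makes a fixed number of moves per letter. A move depends on the letter, the control state and the top symbols. It selects a new control state and pushes, pops or leaves unchanged each stack. The output depends on the control state $q(t)$ reached after the $t$th letter.

A tape is a pair of stacks. We also use the theorem of Fischer *et al.* (1972) that a Turing machine with several heads per tape can be simulated without loss of time by a multitape machine with one head per tape. A queue is a tape with two heads, so stack machines may use queues.

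## 4. MAIN RESULT

The proof passes through two kinds of perturbed systems.

A *homogeneous system* of degree $D\ge2$ consists of a rational vector $Z^0\in\mathbb R^n$, maps $P_u:\mathbb R^n\to\mathbb R^n$ whose components are homogeneous rational polynomials of degree $D$, and a nonempty set $J$ of coordinates. For $i\in J$ we require that $Z^0_i>0$, and that each $P_{u,i}$ be a nonzero polynomial in the $J$-coordinates alone, with nonnegative integer coefficients.

An *accurate run* on a word is a sequence that satisfies, for some $\varepsilon,\kappa>0$,

$$Z(0)=\varepsilon Z^0,\qquad Z(t)=\kappa\big(P_{u_t}(Z(t-1))+e(t)\big),\qquad \|e(t)\|\le 2^{-D^t}\min_{i\in J}P_{u_t,i}(Z(t-1)). \tag{3}$$

The $J$-coordinates of an accurate run stay positive.

A *max-linear system* consists of a rational vector $w^0$ and max-linear maps $F_u$. For $0<\gamma<1$, a *$\gamma$-run* on a word is a sequence with

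$$w(0)=w^0,\qquad \|w(t)-F_{u_t}(w(t-1))\|\le\gamma^t .$$

The system is *$\gamma$-bounded* if one bounded set contains all its $\gamma$-runs on all words.

**Lemma 1.** Let $\varrho$ satisfy $(\star)$. For every homogeneous system of degree $D$ there are a rational $\varrho$-network and a rational matrix $W$ such that, on every word, $Wx(t)$ is an accurate run and $\|Wx(t)\|\le2^{-D^t}$.

**Lemma 2.** Let a $\gamma$-bounded max-linear system on $\mathbb R^d$ and a number $C_0\ge2$ be given. There is a homogeneous system of degree $D\ge C_0$, with coordinates $X_0,\ldots,X_d,Y_0,\ldots,Y_d$ all in $J$, that has the following property. In every accurate run, the numbers $\xi_i=\log(X_i/Y_i)$ satisfy $\xi_0(t)\ge C_0^{t+1}$, and $(\xi_1,\ldots,\xi_d)/\xi_0$ is a $\gamma$-run on the same word.

**Lemma 3.** For every stack machine there is a max-linear system, with coordinates $w_q$ ($q\in Q$) among others, such that the following holds for all small $\gamma$. The system is $\gamma$-bounded, and in every $\gamma$-run the vector $(w_q(t))_{q\in Q}$ is within $1/8$ of the unit vector of $q(t)$.

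We postpone the proofs of the lemmas and first derive the theorem.

**Theorem 1.** Let $\varrho$ satisfy $(\star)$. Every stack machine, every max-linear automaton and every polynomial automaton is simulated by a rational network of the form (1).

*Proof of the Theorem.* An error made in the first step may eventually spoil the output, however small it is. We therefore keep two copies of the automaton and repeatedly recompute one of them from the beginning, at times when the errors have become smaller.

**1. The schedule.** Let the automaton have maps $f_u$ on $\mathbb R^d$ and output $\mathcal H(z_1)$. Consider a vector $v=(z^0,z^1,o)\in\mathbb R^{2d+1}$, started at $(z(0),z(0),z_1(0))$.

At time $1$, the copy $z^0$ is *active* and is updated by $f_{u_1}$, while $z^1$ is set to $z(0)$. Every later time has the form $t=2^k+i$ with $1\le i\le2^k$. At such a time:

- the copy $z^{k\bmod2}$ is active and is updated by $f_{u_t}$;
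- the other copy is first reset to $z(0)$ if $i=1$, and is then updated by $f_{u_{2i}}\circ f_{u_{2i-1}}$.

At every step, $o$ becomes the first coordinate of the updated active copy. The other copy has read the whole input at time $2^{k+1}$, just before it becomes active. Hence $o(t)=z_1(t)$.

A stack machine can issue these instructions. At time $2^k$ it holds $u_1\cdots u_{2^k}$ in one queue, and a second queue is empty. In each step it appends $u_t$ to the first queue and moves two letters, namely $u_{2i-1}$ and $u_{2i}$, to the second. The first queue empties exactly at time $2^{k+1}$, and the queues then exchange roles.

If this takes $c$ moves per letter, let the machine end each step by inspecting the top $c$ symbols of every stack and recording them in its control. The instruction for time $t$ is then determined by $q(t-1)$ and $u_t$. We call this machine the *scheduler* and write

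$$v(t)=g_{q(t-1),u_t}(v(t-1)). \tag{4}$$

The finitely many maps $g_{q,u}$ are max-linear if the $f_u$ are, and polynomial if the $f_u$ are.

Suppose that an error is added in each step of (4). For $k\ge1$ and $2^k<t\le2^{k+1}$, the two copies were last reset at times $2^{k-1}+1$ and $2^k+1$. This gives the following property, which is also immediate for $t=1,2$.

> **(R)** At time $t$, each copy has been obtained from the exact vector $z(0)$ by reading a prefix of $u_1\cdots u_t$, with errors only from steps $s>t/4$. For the active copy the prefix is the whole word, and $o(t)$ is the first coordinate of a vector obtained in the same way.

**2. Max-linear automata.** We first normalize the automaton. Let $b$ be a common denominator of the initial state and of all coefficients, with the maps written as differences of maxima. Then $z(t)\in b^{-t-1}\mathbb Z^d$. Add a register that holds $b^{-t-1}/2$, and use $z_1-b^{-t-1}/2$ as the new first register. The language is unchanged.

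Add also a register that holds $1$, and replace all constant terms by multiples of it. The maps are now positively homogeneous. Dividing them by an integer Lipschitz bound $L$ only multiplies $z(t)$ by $L^{-t}$. We may thus assume that the $f_u$ are $1$-Lipschitz, that $f_u(0)=0$, and that on every word

$$|z_1(t)|\ge\eta^{t+1}\qquad\text{for a fixed }0<\eta<1 .$$

Take the system of Lemma 3 for the scheduler and adjoin the coordinates $v$. By (2), there is a max-linear update of $v$ that equals $g_{q,u}(v)$ whenever the control coordinates are within $1/8$ of the unit vector of $q$ and $\|v\|\le\|z(0)\|+1$.

Let $\gamma$ be small enough for Lemma 3, with $\gamma^{1/4}<\eta^2/2$. Consider a $\gamma$-run that has stayed in these boxes before time $t\ge1$. By (R), the error in $v(t)$ is at most

$$\sum_{s>t/4}\gamma^s\le2\gamma^{t/4}<\eta^{t+1}<1 .$$

The exact value of $v(t)$ has norm at most $\|z(0)\|$, so the run is still in the boxes at time $t$. By induction, the combined system is $\gamma$-bounded, and $o(t)$ always has the sign of $z_1(t)$.

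Apply Lemma 2 and then Lemma 1. The coordinate $o$ corresponds to a pair $X_o,Y_o$, and $o>0$ exactly when $X_o-Y_o>0$. This difference is a rational linear function of the neurons, and we take it as the readout.

**3. Stack machines.** The unperturbed system of Lemma 3 is a max-linear automaton that simulates the machine. Its output tests whether $w_q>1/2$ for some accepting $q$. Part 2 applies to it.

**4. Polynomial automata.** Keep the registers as integer numerators over a common positive denominator, and use twice the first numerator minus $1$ as the new first register. We may thus assume that all coefficients and states are integers and that $z_1(t)$ is odd.

Choose an integer $b\ge2$ with $\|z(0)\|+1\le2^b$, so large that the following holds for all $\rho\ge2$. On the ball of radius $\rho$ about the origin, $\|f_u\|+1$, $\|g_{q,u}\|$ and the Lipschitz constant of $f_u$ are at most $\rho^b$. Put $\rho_t=2^{b^{t+1}}$. The exact state after $j$ letters has norm at most $\rho_j-1$.

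We claim that errors of size

$$\big\|v(s)-g_{q(s-1),u_s}(v(s-1))\big\|\le1/\rho_{4s+3}\qquad(1\le s\le t) \tag{5}$$

leave $v(t)$ at distance less than $1$ from its exact value. By (R), a copy has suffered at most $t$ errors, each at most $1/\rho_{t+3}$. As long as its accumulated error is below $1$, reading its $j$th letter multiplies that error by at most $\rho_j$. The error therefore never exceeds

$$t\rho_1\cdots\rho_t/\rho_{t+3}\le t\rho_{t+1}/\rho_{t+3}<1 .$$

The same estimate holds for $o(t)$. Thus (5) implies that $\|v(t)\|\le\rho_t$ and that $o(t)$ has the sign of $z_1(t)$.

Apply Lemmas 3 and 2 to the scheduler, with a large $C_0\ge|Q|+\max\deg g_{q,u}$. Put

$$G_q=X_q\prod_{q'\in Q\setminus\{q\}}Y_{q'}=2^{\xi_q}\prod_{q'\in Q}Y_{q'} .$$

Adjoin a coordinate $V_0$, which we place in $J$, and a vector $V\in\mathbb R^{2d+1}$. They start at $1$ and $v(0)$, and their updates are

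$$V_0^+=V_0^{D-|Q|}\sum_qG_q,\qquad V^+=V_0^{D-|Q|}\sum_qG_q\;g_{q,u}(V/V_0).$$

The enlarged system is homogeneous of degree $D$. Its accurate runs restrict to accurate runs of the system of Lemma 2.

Fix an accurate run and set $v=V/V_0$, so that $v(0)$ is exact. We prove (5) by induction on $s$. Without the error term of (3), the value of $v(s)$ would be

$$\bar v=\sum_q\lambda_q\,g_{q,u_s}(v(s-1)),\qquad \lambda_q=\frac{2^{\xi_q(s-1)}}{\sum_{q'}2^{\xi_{q'}(s-1)}} .$$

By induction $\|v(s-1)\|\le\rho_{s-1}$, so each vector in this average has norm at most $\rho_s$. The true control state has $\xi_q\ge7\xi_0/8$, and the others have $\xi_q\le\xi_0/8$. Since $\xi_0(s-1)\ge C_0^s$, the wrong states have total weight at most $|Q|\,2^{-3C_0^s/4}$.

By (3), $v(s)=(\bar v+e')/(1+e'')$ with $\|e'\|,|e''|\le2^{-D^s}$. Hence $\|v(s)-\bar v\|\le4\rho_s2^{-D^s}$. The left side of (5) is therefore at most

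$$(2|Q|+4)\,2^{\,b^{s+1}-3C_0^s/4}.$$

If $C_0$ is large enough in terms of $b$ and $|Q|$, this is at most $2^{-b^{4s+4}}=1/\rho_{4s+3}$ for all $s\ge1$. This proves (5).

Finally, apply Lemma 1. Since $V_0>0$, the last coordinate of $V$ has the sign of $o$, and we take it as the readout. ■

For a machine that goes on computing after its input ends, supply a blank letter and use two output lines, one for halting and one for the answer. A multitape Turing machine with running time $T(n)$ is then simulated by a fixed rational network in $O(n+T(n))$ steps.

Theorem 1 cannot be extended to any larger class of languages.

**Theorem 2.** With the intersection taken over all $\varrho$ that satisfy $(\star)$,

$$\mathrm{NET}(\mathrm{ReLU})\subseteq\mathrm{MAX}\subseteq\mathrm{POLY}=\bigcap_\varrho\mathrm{NET}(\varrho).$$

*Proof.* By Theorem 1, the intersection contains MAX and POLY. It remains to find one $\varrho$ with $\mathrm{NET}(\varrho)\subseteq\mathrm{POLY}$. Take $\varrho(s)=1/(1+s^2)$, and represent the state as $x=p/r$ with $r>0$. With $\ell=Ap+(Bu+c)r$, the update becomes

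$$r^+=\prod_j(r^2+\ell_j^2),\qquad p_i^+=r^2\prod_{j\ne i}(r^2+\ell_j^2).$$

The output is $\mathcal H(\omega_0r+\sum_j\omega_jp_j)$. This is a polynomial automaton. ■

## 5. PROOFS OF THE LEMMAS

Lemma 1 rests on an interpolation fact, which is the only place where $(\star)$ is used.

**Proposition 1.** For every homogeneous system there are rational matrices $W,A',B$, a rational vector $c$, and constants $\kappa,K,\delta>0$, such that $W$ has rank $n$ and

$$\|W\varrho(A'Z+Bu+c)-\kappa P_u(Z)\|\le K\|Z\|^{D+1}\qquad(u\in U,\ \|Z\|\le\delta).$$

*Proof.* On the interval of $(\star)$, the derivative $\varrho^{(D)}$ is continuous and not constant. Choose rational points $\beta_0,\beta_1$ there with $\kappa=\varrho^{(D)}(\beta_1)-\varrho^{(D)}(\beta_0)>0$. At both points, Taylor's formula gives

$$\Delta(\beta,s):=\sum_{j=0}^D(-1)^{D-j}\binom Dj\varrho(\beta+js)=\varrho^{(D)}(\beta)s^D+O(|s|^{D+1}).$$

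Let $u^{(a)}\in\{0,1\}$ be the $a$th coordinate of the letter $u$. Then

$$\Delta\big(\beta_0+(\beta_1-\beta_0)u^{(a)},s\big)-\Delta(\beta_0,s)=\kappa\,u^{(a)}s^D+O(|s|^{D+1}). \tag{6}$$

We have $P_u=\sum_au^{(a)}P_{e_a}$. By polarization, each component of $P_{e_a}$ is a rational combination of $D$th powers of rational linear forms in $Z$. Substituting these forms for $s$ in (6) and adding gives the estimate.

Use separate neurons for different components. If a row of $W$ is zero, add two identical neurons with coefficients $1$ and $-1$. The rows then have disjoint nonempty supports, so $W$ has rank $n$. ■

*Proof of Lemma 1.* Take the network (1) with $A=A'W$, and put $Z(t)=Wx(t)$. Choose $a\ge\max(1,K/\kappa,2/\kappa)$ so large that

$$2\kappa\|P_u(Z)\|\le a\|Z\|^D\ \text{ for all }u,Z,\qquad \|Z^0\|\le a,\qquad \min_{i\in J}Z_i^0\ge1/a .$$

Choose a rational $\varepsilon>0$ with $a^2\varepsilon\le\min(\delta,1/2)$ and $a^{4D+2}\varepsilon\le2^{-D}$. Since $W$ has rank $n$, there is a rational $x(0)$ with $Wx(0)=\varepsilon Z^0$.

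Let $M_t=\|Z(t)\|$ and $\mu_t=\min_{i\in J}Z_i(t)$. We prove (3) by induction, together with

$$aM_t\le(a^2\varepsilon)^{D^t},\qquad \mu_t/a\ge(\varepsilon/a^2)^{D^t}. \tag{7}$$

These hold at $t=0$. If they hold at $t$, then $M_t\le\delta$, and Proposition 1 gives $\|e(t+1)\|\le aM_t^{D+1}$. Every $J$-component of $P_u(Z(t))$ is at least $\mu_t^D$, and

$$aM_t^{D+1}/\mu_t^D\le(a^{4D+2}\varepsilon)^{D^t}\le2^{-D^{t+1}} .$$

This is (3) at time $t+1$. It yields $M_{t+1}\le aM_t^D$ and $\mu_{t+1}\ge\kappa\mu_t^D/2\ge\mu_t^D/a$. Since $D\ge2$, (7) follows at time $t+1$. The bound $M_t\le2^{-D^t}$ follows from (7). ■

*Proof of Lemma 2.* Write each component of $F_u$ as a difference of two maxima of rational affine functions. Let $C\ge\max(C_0,1/\gamma)$ be an integer that clears all denominators. For $\xi_0>0$ and $1\le i\le d$,

$$C\xi_0\,F_{u,i}(\xi_1/\xi_0,\ldots,\xi_d/\xi_0)=\max_{\ell\in\mathcal A_{u,i}}\ell(\xi)-\max_{\ell\in\mathcal B_{u,i}}\ell(\xi), \tag{8}$$

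where $\mathcal A_{u,i}$ and $\mathcal B_{u,i}$ are nonempty finite sets of integer linear forms in $\xi_0,\ldots,\xi_d$. Put also $\mathcal A_{u,0}=\{C\xi_0\}$ and $\mathcal B_{u,0}=\{0\}$.

Let the integer $R$ bound the absolute values of all coefficients of these forms. To a form $\ell=\sum_j\ell_j\xi_j$ assign the monomial

$$[\ell]=\prod_{j=0}^dX_j^{R+\ell_j}Y_j^{R-\ell_j}=2^{\ell(\xi)}\prod_{j=0}^d(X_jY_j)^R .$$

All these monomials have degree $D=2R(d+1)\ge C_0$. The homogeneous system is

$$X_i^+=\sum_{\ell\in\mathcal A_{u,i}}[\ell],\qquad Y_i^+=\sum_{\ell\in\mathcal B_{u,i}}[\ell].$$

It starts with all $Y_i=1$, with $X_0=2^\Lambda$, and with $X_i=2^{\Lambda w^0_i}$ for $i\ge1$. Here $\Lambda$ is a large integer multiple of the denominators of $w^0$.

Suppose that each sum has at most $\nu$ terms. Such a sum lies between its largest term and $\nu$ times that term. In an accurate run it is further multiplied by $\kappa$ and by a factor in $[1/2,3/2]$. The common factors cancel in $X_i/Y_i$. So for every $i\ge0$, the number $\xi_i(t)$ is within $E=2+\log\nu$ of the right side of (8), evaluated at $\xi(t-1)$.

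For $i=0$, since $C\ge2$, this gives $\xi_0(t)-E\ge C(\xi_0(t-1)-E)$. Hence $\xi_0(t)\ge(\Lambda-E)C^t$.

Put $w=(\xi_1,\ldots,\xi_d)/\xi_0$, and let $b$ bound all $\|F_u\|$ on the set that contains the $\gamma$-runs. If $w$ is a $\gamma$-run up to time $t-1$, then

$$\|w(t)-F_{u_t}(w(t-1))\|\le\frac{E(1+b)}{\xi_0(t)}\le\frac{E(1+b)}{\Lambda-E}\,\gamma^t .$$

Taking $\Lambda-E\ge\max(C_0,E(1+b))$ completes the induction. ■

*Proof of Lemma 3.* Let the stack symbols be $0,\ldots,g-1$, and put $\beta=4g$. Code the control state by its unit vector. Code a stack $a_1\cdots a_h$, with top symbol $a_1$, by

$$s=\sum_{i=1}^h(4a_i+1)\beta^{-i}.$$

Then $\beta s\in[4a_1+1,4a_1+2)$. Pushing $a$ is the map $s\mapsto(s+4a+1)/\beta$, and popping $a$ is its inverse.

Assign a box to each choice of a control state and top symbols. In this box the control coordinates are within $1/8$ of the unit vector, and $\beta s\in[4a,4a+3]$ for each stack with top symbol $a$. The boxes are disjoint.

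For each letter, (2) gives a max-linear map that performs the correct move on each box. It writes the new unit vector exactly and applies the appropriate affine maps to the stacks. Let $F_u$ be the $c$-fold iterate of this map, where $c$ is the number of moves per letter.

As long as every stack code has error at most $1/\beta$, the correct box is used. A correct move preserves the product of a stack's error and $\beta^h$, where $h$ is the current height of that stack. At time $t$ we have $h\le1+ct$, so the perturbation of step $t$ adds at most $\gamma^t\beta^{1+ct}$ to this product.

For small $\gamma$, the sum of these terms over $t\ge1$ is at most $1$. The error then never exceeds $\beta^{-h}\le1/\beta$. The control coordinates have error at most $\gamma\le1/8$. ■

## 6. THE INCLUSION IS STRICT

A *piecewise affine automaton* has states in $\mathbb R^d$ and a finite list of real affine functions. Their signs, taken in $\{-,0,+\}$, divide $\mathbb R^d$ into *regions*. On each region the output is constant and every $f_u$ is affine. No continuity, rationality or boundedness is assumed. This covers max-linear automata, and all networks (1) with real weights whose activation function has finitely many affine pieces.

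The *calculator* is the polynomial automaton with registers $z,x,v,y$, initially zero, and output $\mathcal H(y-z)$. It has seven letters:

| letter | action |
|---|---|
| a bit $b\in\{0,1\}$ | $z\leftarrow(z+b)/2$ |
| store | $(x,z)\leftarrow(z,0)$ |
| copy | $v\leftarrow z$ |
| mul | $v\leftarrow vx$ |
| add | $y\leftarrow y+v$ |
| half | $y\leftarrow y/2$ |

**Theorem 3.** No piecewise affine automaton simulates the calculator. Consequently $\mathrm{MAX}\subsetneq\mathrm{POLY}$, and $\mathrm{NET}(\mathrm{ReLU})\subsetneq\mathrm{NET}(\varrho)$ for every $\varrho$ that satisfies $(\star)$.

The idea is that the regions visited by a simulator must reveal the leading digits of $x$ again and again, at every time scale. One sequence of regions cannot do so for too many scales.

Suppose that a simulator on $\mathbb R^d$ exists. Let $G\ge2$ bound both the length of its list of affine functions and the number of pairs (region, letter). We choose integers $k$, $K$ and $n_1$, each large in terms of $d$, $G$ and the preceding ones, with $k^2\mid n_1$. Put $n_j=n_1^j$ for $0\le j\le K$, and $T=k^2n_K$.

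The input begins with $n_K$ bits and the letter store. This loads into $x$ an arbitrary multiple of $2^{-n_K}$ in $[0,1)$. It continues with $T$ *rounds*, determined by bits $b_1,\ldots,b_T$. Round $t$ consists of $b_t$ followed, for each $j\in\{1,\ldots,K\}$ with $n_j\mid t$, by

$$\text{copy}\ \ \text{mul}^{\,i}\ \ \text{add},\qquad i=(t/n_j)\bmod k .$$

The rounds have at most $2T$ letters in all. After round $t$, the register $z$ holds $z_t=\sum_{s\le t}b_s2^{s-t-1}$, and $y=p_t(x)$. Here $p_t$ is a polynomial of degree less than $k$. Its coefficients do not depend on $x$, are nonnegative, and have sum at most $KT$.

For $1\le j\le K$, divide the rounds into consecutive *$j$-windows* of $k^2n_j$ rounds each. The *trace* $\Pi_I(x)$ is the sequence of regions from which the simulator makes its transitions during the window $I$.

**Lemma 4.** Let $k$ be large in terms of $d$ and $G$, let $K$ be arbitrary, and let $n_1$ be large. The bits $b_1,\ldots,b_T$ can be chosen so that, for every $j$ and every $j$-window, no $k$ values of $x$ at mutual distances at least $2^{-n_j/k}$ have the same trace.

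*Proof of Theorem 3.* Fix such bits, and let $x$ be uniformly random. Let $B_j$ be its first $n_j/k$ binary digits, with $B_0$ empty. Write $H$ for Shannon entropy.

By Lemma 4, the trace in a $j$-window $I$ confines $x$ to fewer than $k$ intervals of radius $2^{-n_j/k}$. It therefore leaves at most $3k$ values for $B_j$. By the symmetry of conditional mutual information,

$$H(\Pi_I\mid B_{j-1})-H(\Pi_I\mid B_j)=H(B_j\mid B_{j-1})-H(B_j\mid\Pi_I,B_{j-1})\ge\frac{n_j-n_{j-1}}k-\log 3k\ge\frac{n_j}{2k}.$$

Let $E_j'$ and $E_j$ be the sums of $H(\Pi_I\mid B_{j-1})$ and of $H(\Pi_I\mid B_j)$, respectively, over all $j$-windows. Then $E_j'-E_j\ge T/(2k^3)$.

A $(j+1)$-window is a union of $j$-windows, so subadditivity gives $E'_{j+1}\le E_j$. Moreover $E_1'\le2T\log G$ and $E_K\ge0$. Adding these inequalities yields $K\le4k^3\log G$, which is false for large $K$. ■

To prove the lemma we use the bound of Warren (1968), in the form given by Goldberg and Jerrum (1995): if $R\ge\nu$, then $R$ real polynomials of degree at most $2$ in $\nu$ variables have at most $(16eR/\nu)^\nu$ sign vectors in $\{-,0,+\}^R$.

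*Proof of Lemma 4.* Fix a $j$-window, and write $n=n_j$ and $r=kn_{j-1}$. Divide the window into $k$ blocks $(t_{l-1},t_l]$ of $kn$ rounds each. Call a choice of bits *bad* if some $x_1,\ldots,x_k$, at mutual distances at least $2^{-n/k}$, share a trace in this window. For each bad choice, fix such points and make the following *record*:

1. for each $x_a$ and each $0\le l\le k$, the outputs on all continuations of length at most $6n$ after round $t_l$;
2. the $x_a$ to $4n$ binary places, and the $z_{t_l}$ to $2n$ binary places;
3. for each block and each residue $\rho$ modulo $r$, the sum $N_\rho$ of the bits $b_s$ in that block with $s\equiv\rho$.

*The number of records.* The outputs on words of length at most $6n$ are determined by the signs of a fixed list of at most $G^{6n+2}$ affine functions of the starting state. Let $\sigma_a$ be the simulator's state after round $t_0$ in the run of $x_a$. Since the traces coincide, its state after round $t_l$ is $L_l(\sigma_a)$, where the affine map $L_l$ does not depend on $a$.

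Treat the $\sigma_a$ and the coefficients of the $L_l$ as unknowns. Item 1 is then determined by the signs of at most $k(k+1)G^{6n+2}$ fixed polynomials of degree at most $2$ in at most $5kd^2$ variables. By Warren's bound it can be specified with $O(kd^2n\log G)$ bits.

Item 2 takes at most $8kn$ bits. Item 3 takes at most $kr\lceil\log(kn+1)\rceil$ bits, which is $o(n)$ as $n_1\to\infty$. For large $n_1$ there are thus at most $2^{Ckn}$ records, where $C$ depends only on $d$ and $G$.

*The record nearly determines the polynomials.* Continue after round $t=t_l$ with $\text{half}^{\,n}$ and then $5n$ bits. The output compares $2^{-n}p_t(x_a)$, which is less than $1$, with $\alpha+2^{-5n}z_t$. Here $\alpha$ can be any multiple of $2^{-5n}$ in $[0,1)$. So item 1 determines $p_t(x_a)$ to within $2^{-4n}$.

Truncating $x_a$ changes this value by at most $kKT\,2^{-4n}$. The truncated points are at least $2^{-n/k-1}$ apart, so their Lagrange polynomials have coefficients of absolute value at most $4^k2^n$. Since $T$ is polynomial in $n_1$, the record determines every coefficient of every $p_{t_l}$ to within $2^{-2n}$.

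*The record nearly determines the bits.* Consider a block $(t,t']$. Let $S_\rho$ be the sum of the $z_s$ in this block with $s\equiv\rho\pmod r$. The coefficient of $x^i$ in $p_{t'}-p_t$ has three parts:

- the index $j$ contributes $z_s$, for the unique $s$ in the block with $s\equiv in\pmod{kn}$;
- larger indices contribute a known multiple of $z_{t'}$, with multiplier at most $K$;
- smaller indices contribute a known combination of the $S_\rho$, with multipliers at most $K$.

Summing $2z_s=z_{s-1}+b_s$ over a residue class gives

$$2S_\rho-S_{\rho-1}=\begin{cases}N_\rho+z_t-z_{t'},&\rho\equiv1,\\ N_\rho,&\text{otherwise.}\end{cases}$$

The linear map on the left does not decrease the maximum norm. Hence the record determines each $S_\rho$ to within $2^{1-2n}$.

It follows that, for each of the $k^2$ multiples $s$ of $n$ in the window, the record confines $z_s$ to an interval of length $O(Kr\,2^{-2n})<2^{-n}$. The first $n$ digits of $z_s$ are $b_s,\ldots,b_{s-n+1}$, so at most two possibilities remain for them. A record therefore leaves at most $2^{k^2}$ possibilities for the $k^2n$ bits of the window.

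Take $k\ge C+2$. Uniformly random bits are bad for this window with probability at most $2^{Ckn+k^2-k^2n}\le2^{-n_1}$. There are at most $KT<2^{n_1}$ windows in all, so some choice is bad for none. ■

We close by returning to finite automata. Any of the neurons of Siegelmann (1996) can simulate them all, but the costs can differ without bound.

**Corollary 1.** Let $\varrho$ satisfy $(\star)$, and let $\sigma$ have finitely many affine pieces. There is a number $N_0$ with the following property. For every $N$, some finite automaton over seven letters is simulated by a rational network of $N_0$ $\varrho$-neurons, but by no network of at most $N$ $\sigma$-neurons, even with real weights.

*Proof.* Take the network of Theorem 1 for the calculator, and let $N_0$ be its size. By Lemma 1, its readout tends to $0$ uniformly as the word grows. If a rational $\theta>0$ is subtracted from the readout, the network therefore accepts a finite language $L_\theta$.

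Networks of at most $N$ $\sigma$-neurons are piecewise affine automata with $d$ and $G$ bounded in terms of $N$ and $\sigma$. The proof of Theorem 3 uses only words whose length is bounded in terms of $d$ and $G$. For small $\theta$, the language $L_\theta$ agrees with that of the calculator on all these words. No such $\sigma$-network accepts $L_\theta$. ■
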